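# The Distribution of Individual Treatment Effects under Networked Interference and Harm-Aware Intervention Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized experiment on non-interacting units reveals the law of each potential outcome, but not the law of their difference. In general it cannot tell how much individual effects vary, or how many units the treatment harms. We ask whether interference changes this. In the linear response model of Ma and Tresp (2021), a treated unit passes a share of its own effect to its neighbors, whose outcomes then act as a second measurement. We show that this identifies the joint law of the two potential outcomes, and we determine how accurately one experiment recovers the law of the effect. Let the spillover matrix have bounded row and column sums, let $w_j$ be its columns, and put $I_b=\sum_j\|w_j\|^{2b}$. The minimax error for the $k$-th moment of the effect, $k\ge2$, has order $\min\{1,I_{k-1}^{-1/2}\}$. The minimax Wasserstein error for the whole law has order $1/K$, where $K$ is the first positive integer with $I_K\le K!$. On a regular graph of degree $n^\gamma$, exactly the moments of order below $1+1/\gamma$ can be estimated consistently. We also give upper and lower regret bounds for policies that are charged for the units they harm.

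## 1 Introduction

Each unit in an experiment is either treated or untreated, so its individual treatment effect is never observed (Holland, 1986). Without interference, this difficulty does not disappear as the sample grows. A treatment that does nothing and a treatment that helps a quarter of the population while harming another quarter can generate data with the same law.

Interference is usually regarded as a further obstacle. Ma and Tresp (2021), for example, try to separate individual effects from spillovers, and their error bounds deteriorate with the node degree. Their response model has a feature that points the other way. What a treated unit transmits is its treatment effect, not its treatment status or its outcome. The unit's own outcome therefore measures its treated potential outcome, while its neighbors' outcomes measure the difference of its two potential outcomes.

This raises a question. *How much of the distribution of individual effects can one network experiment reveal, and how does the answer depend on the graph?* We answer it up to constant factors. The answer matters for intervention policies, since a policymaker who wishes to avoid harm needs more than average effects.

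### 1.1 Related Work

Without interference, the law of the individual effect and the fraction harmed are only partially identified (Makarov, 1982; Tian and Pearl, 2000; Fan and Park, 2010; Kallus, 2022). Ben-Michael et al. (2024) learn policies under this partial identification. Point identification has been obtained from factor structure with auxiliary measurements (Carneiro et al., 2003), from panels (Arellano and Bonhomme, 2012), and from several trials (Wu and Mao, 2025). Auerbach and Cai (2022) study the distribution of effects for matrix-valued outcomes.

Under interference, minimax rates are known for average effects (Cortez-Rodriguez et al., 2023; Kandiros et al., 2026; Karwa and Airoldi, 2026), and Viviano (2019) bounds the regret for average welfare. Dehghan Tarzjani and Krishnamachari (2026) study spillovers when neighbors' effects are heterogeneous, and Graham (2008) identifies social interactions from variances. We know of no earlier minimax theory for recovering the law of individual effects from spillovers.

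Several of our tools are borrowed. The identification step is a repeated-measurement argument in the tradition of Kotlarski (1967) and Bonhomme and Robin (2010). The passage from moments to distributions follows Kong and Valiant (2017) and Wu and Yang (2020). Moment-matching lower bounds go back at least to Cai and Low (2011). Our variance lemma is a form of the divergence estimate of discrete Malliavin calculus (see Decreusefond and Halconruy, 2019). The difficulty here is that the measurements of different units overlap in an arbitrary pattern, so there are no independent replicates.

### 1.2 Notations and Previous Approaches

Let $\mathcal G$ be a graph on $n$ units, and let $\mathcal N_i$ be the set of neighbors of $i$. Unit $i$ has covariate $X_i$ and treatment $T_i\in\{0,1\}$. Its potential outcomes in isolation and its individual effect are

$$B_i=Y_i(T_i=0,\mathcal G=\emptyset),\qquad V_i=Y_i(T_i=1,\mathcal G=\emptyset),\qquad \tau_i=V_i-B_i .$$

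In the linear response model of Ma and Tresp (2021), unit $i$ receives the spillover $\alpha|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}T_j\tau_j$, possibly with a similar term from next-nearest neighbors. They write the effect as a function of the covariates, although their Pokec simulation adds a random term to it. We let effects differ between units with equal covariates.

The Euclidean norm is $\|\cdot\|$, the $L^q$ norm of a random variable is $\|\cdot\|_q$, and $e_j$ is the $j$-th coordinate vector. The 1-Wasserstein distance is $\mathsf d_1$. We use the convention $0^0=1$.

**Contributions.** First, we show that one nonzero spillover weight identifies the joint law of the potential outcomes (Section 2.2). Second, we construct estimators of every moment of the effect and of its law, and prove that they are minimax optimal on each network of bounded influence (Sections 2.3 and 2.4). Third, we bound the regret of harm-aware policies from above and below (Section 3). Last, we evaluate the rates on regular graphs and examine the assumptions (Section 4).

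## 2 Moment-based Causal Estimators

### 2.1 Structural Equation Model

We observe $\mathbf T$ and $\mathbf Y$ from one experiment, where

$$Y_i=B_i+T_i\tau_i+\sum_{j}W_{ij}T_j\tau_j+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The spillover matrix $W$ is known and has zero diagonal. Its column $w_j$ describes how the effect of unit $j$ spreads.

**Assumption 1.**

- **(IU) Independent units.** The covariates are fixed and take at most $m$ values. The pairs $(B_i,V_i)\in[0,1]^2$ are independent, and $(B_i,V_i)$ has an unknown law $\nu_{X_i}$.
- **(RE) Randomized experiment.** The $T_i$ are i.i.d. $\mathrm{Bern}(p)$ with $0<p<1$, and the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Treatments, noise and potential outcomes are mutually independent.
- **(BI) Bounded influence.** All absolute row and column sums of $W$ are at most $\Lambda$, where $\Lambda\ge1$.

The dependence between $B_i$ and $V_i$ is unrestricted, and so is the arrangement of covariates on the graph. Condition (BI) allows any degree and any pattern of shared neighbors. It implies that the operator norm of $W$, and hence each $\|w_j\|$, is at most $\Lambda$.

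Fix a covariate value $x$ with nonempty stratum $J=\{j:X_j=x\}$. Let $F$ be the law of $\tau=V-B$ under $\nu_x$, and let $\theta_k$ be its $k$-th moment. Our rates depend on the network through

$$I_b=I_b(x)=\sum_{j\in J}\|w_j\|^{2b},\qquad b=0,1,2,\dots$$

Constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on $(p,\sigma,\Lambda,m)$. Constants $C_k$ and $c_k$ may also depend on $k$.

### 2.2 Identifiability

With expectations under $\nu_x$, define

$$\phi(s,t)=\frac{\mathbb E\,e^{sV+t\tau}}{\mathbb E\,e^{sB}}=\sum_{a,b\ge0}\phi_{ab}s^at^b ,$$

where the expansion holds near the origin.

**Proposition 1.** *If $w_j\neq0$ for some $j\in J$, the law of $(\mathbf T,\mathbf Y)$ determines $\nu_x$. Otherwise that law depends on $\nu_x$ only through the marginals of $B$ and $V$.*

*Proof.* Let $w_j\ne0$ and $\beta=se_j+tw_j/\|w_j\|^2$ with $s,t$ real. Compare $\mathbb E[e^{\beta^\top\mathbf Y}\mid \mathbf T=e_j]$ with $\mathbb E[e^{\beta^\top\mathbf Y}\mid \mathbf T=0]$. Both factor over the units and the noise, and only the factor of unit $j$ differs. Their ratio is $\phi(s,t)$. Also $\mathbb E[e^{sY_j}\mid\mathbf T=0]=e^{\sigma^2s^2/2}\,\mathbb Ee^{sB}$. Hence the moment generating function of $(V,\tau)$ is determined.

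If $w_j=0$ for all $j\in J$, each such unit enters (1) through either $B_j$ or $V_j$, never both. ∎

### 2.3 Construction of the Estimators

Since $\phi(0,t)=\mathbb Ee^{t\tau}$, we have $\theta_k=k!\,\phi_{0k}$. Each power of $t$ must be read from the neighbors, where the signal is weak. One power can be saved. The relation $B=V-\tau$ gives $\phi(s,-s)=1$, and comparing coefficients of $s^k$ yields

$$\theta_k=k!\sum_{b=0}^{k-1}(-1)^{k-1-b}\phi_{k-b,\,b}. \tag{2}$$

For $k=2$, this is equivalent to $\operatorname{Var}\tau=2\operatorname{Cov}(V,\tau)-\operatorname{Var}V+\operatorname{Var}B$.

We next form a centered summary of each unit's neighbors. Let $\mathcal M$ be the span of the stratum indicator vectors and their images under $W$. Then $\dim\mathcal M\le2m$ and $\mathbb E\mathbf Y\in\mathcal M$. Project $w_j$ onto the orthogonal complement of $\mathcal M+\mathbb Re_j$. Write the result as $r_ju_j$, with $r_j\ge0$ and $u_j$ a unit vector, taking $u_j=0$ if $r_j=0$. Set $Z_j=u_j^\top\mathbf Y$. By construction,

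$$u_j^\top e_j=0,\qquad u_j^\top w_j=r_j,\qquad \mathbb EZ_j=0 .$$

For $j\in J$, define

$$\Psi_j(s,t)=\Big[\frac{T_j}{p}-\frac{1-T_j}{1-p}\,\phi(s,r_jt)\Big]e^{sY_j+tZ_j}.$$

This function has mean zero conditionally on the noise and on all other units. With $M_j^{ab}=Y_j^aZ_j^b/(a!\,b!)$, its coefficient of $s^at^b$ is

$$\psi_j^{ab}=\frac{T_j}{p}M_j^{ab}-\frac{1-T_j}{1-p}\sum_{a'\le a,\ b'\le b}\phi_{a'b'}\,r_j^{b'}M_j^{a-a',\,b-b'} .$$

Write $\hat\psi_j^{ab}$ for the same expression with unknowns $\hat\phi_{a'b'}$ in place of $\phi_{a'b'}$, and set $\hat\phi_{00}=1$. For the remaining pairs with $a+b\le k$ and $b\le k-1$, solve

$$\sum_{j\in J}r_j^b\,\hat\psi_j^{ab}=0 \tag{3}$$

in increasing order of $a+b$. This is a triangular linear system. The coefficient of $\hat\phi_{ab}$ in its own equation is $-H_b$, where

$$H_b=\sum_{j\in J}r_j^{2b}\,\frac{1-T_j}{1-p}.$$

The estimator $\hat\theta_k$ is obtained by inserting $\hat\phi$ in (2) and clipping to $[-1,1]$. If some $H_b$ vanishes, we set $\hat\theta_k=0$.

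### 2.4 Error Bounds

Below, infima range over all estimators, and suprema range over all laws allowed by (IU).

**Theorem 1.** *Under Assumption 1, for every $k\ge1$,*

$$\sup_\nu\mathbb E|\hat\theta_k-\theta_k|\le (Ck)^{2k}I_{k-1}^{-1/2}. \tag{4}$$

*For every $k\ge2$,*

$$c_k\min\{1,I_{k-1}^{-1/2}\}\le\inf_{\tilde\theta}\sup_\nu\mathbb E|\tilde\theta-\theta_k|\le C_k\min\{1,I_{k-1}^{-1/2}\}.$$

The upper bound rests on the fact that weighted sums of the $\Psi_j$ fluctuate no more than independent sums, up to a constant, however the neighborhoods overlap. The lower bound perturbs $\nu_x$ in a direction that only the $(k-1)$-th and higher powers of the spillover can detect. The proofs are in Appendices A and B.

Theorem 1 holds for each matrix $W$, not merely for a worst-case graph. The same is true of the next result.

**Theorem 2.** *Let $K=\min\{k\ge1:I_k\le k!\}$. Under Assumption 1,*

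$$\frac cK\le\inf_{\tilde F}\sup_\nu\mathbb E\,\mathsf d_1(\tilde F,F)\le\frac CK .$$

The upper bound fits a law to about $K/8$ estimated moments. The proof is in Appendix C.

In practice the decay parameter $\alpha$ is unknown. It can be estimated as the ratio of the average spillover to the average direct effect, without changing the rate for moments.

**Proposition 2.** *Suppose that Assumption 1 holds with $W=\alpha W^0$, where $W^0$ is known and $\alpha>0$ is unknown. For $k\geq 2$, there is an estimator that does not use $\alpha$ and satisfies (4) over all laws with $|\theta_1|\ge c_0>0$. The constant $C$ now also depends on $c_0$.*

The proof is in Appendix A.4.

## 3 Harm-Aware Intervention Policy on Graph

In this section $B_i,V_i\in\{0,1\}$. Let $n_x$ be the size of stratum $x$, let $\mu_x$ be its mean effect, and let $h_x=\nu_x(B=1,V=0)$ be its fraction harmed. A policy $\pi$ assigns a treatment probability to each covariate value. In model (1), the utility function of Ma and Tresp (2021) becomes

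$$S(\pi)=\frac1n\sum_{i}\big(2\pi(X_i)-1\big)\Big(\mu_{X_i}+\sum_jW_{ij}\pi(X_j)\mu_{X_j}\Big).$$

It depends only on the means. We add a charge $\lambda\in(0,1]$ for each unit harmed by its own treatment:

$$S_\lambda(\pi)=S(\pi)-\frac\lambda n\sum_i\pi(X_i)h_{X_i}.$$

Let $\Pi$ be a nonempty compact set of policies, which may encode a capacity constraint. The regret of $\pi$ is $\mathcal R(\pi)=\max_\Pi S_\lambda-S_\lambda(\pi)$.

Since $\tau\in\{-1,0,1\}$, we have $h_x=(\theta_2-\theta_1)/2$. Estimate $\mu_x$ and $h_x$ in each stratum from $\hat\theta_1$ and $\hat\theta_2$. Let $\hat\pi$ maximize the resulting plug-in utility over $\Pi$.

**Theorem 3.** *Let Assumption 1 hold with binary potential outcomes.*

1. *The minimax mean absolute error for $h_x$ lies between constant multiples of $\min\{1,I_1(x)^{-1/2}\}$.*
2. *For every $\Pi$,*
$$\mathbb E\,\mathcal R(\hat\pi)\le C\sum_x\frac{n_x}{n}\min\{1,I_1(x)^{-1/2}\}.$$
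3. *Suppose there is one stratum, $W$ has nonnegative entries, and $\Pi$ consists of treating everyone and treating no one. Then every decision rule has worst-case expected regret at least $c\lambda\min\{1,I_1^{-1/2}\}$.*

The proof is in Appendix D.

With one stratum and mean aggregation, $I_1=\alpha^2\sum_i1/|\mathcal N_i|$. For fixed $\lambda$, the harm-aware decision in part 3 can therefore be learned exactly when this sum diverges. Without interference, the worst-case regret stays bounded away from zero for every $n$.

## 4 Examples

### 4.1 Regular Graphs

**Corollary 1.** *Take one stratum and a $d$-regular graph on $n\ge16$ nodes. Let $W_{ij}=\alpha/d$ for neighbors and $0$ otherwise, with $0<\alpha\le1$. Put $D=d/\alpha^2$. The minimax errors have the following orders.*

| Target | Minimax error |
|---|---|
| $k$-th moment, fixed $k\ge2$ | $\min\{1,\sqrt{D^{k-1}/n}\}$ |
| Fraction harmed, binary outcomes | $\min\{1,\sqrt{D/n}\}$ |
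| Law of the effect, in $\mathsf d_1$ | $\min\{1,\log(D\log n)/\log n\}$ |

The proof is in Appendix C. Stronger interference lowers these errors, while spreading it over more neighbors raises them.

Fix $\alpha$. If $d$ has order $n^\gamma$, the $k$-th moment can be estimated consistently exactly when $k<1+1/\gamma$. The whole law can be estimated consistently exactly when $d=n^{o(1)}$. At bounded degree its rate is $\log\log n/\log n$. This is also the rate for a compactly supported law observed directly in Gaussian noise (Wu and Yang, 2020).

### 4.2 Role of the Assumptions

**Correlated noise is allowed.** The upper bounds use only that $\epsilon$ is independent of the treatments and potential outcomes, and that $\mathbb Ee^{\beta^\top\epsilon}\le e^{\sigma^2\|\beta\|^2/2}$ for all real $\beta$. The estimators need not know its law.

**Exact transmission is not needed for the second moment.** Suppose unit $j$ transmits $\tilde\tau_j\in[-1,1]$, where $\mathbb E[\tilde\tau_j\mid B_j,V_j]=\tau_j$ and the triples $(B_j,V_j,\tilde\tau_j)$ satisfy the analogue of (IU). Appendix A then applies to $\mathbb Ee^{sV+t\tilde\tau}/\mathbb Ee^{sB}$. This function has the same coefficients as $\phi$ for $b\le1$. Hence (4) remains valid for $k\le2$, and so do the upper bounds of Theorem 3.

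**Independence between units cannot simply be dropped.** Let $\xi$ have independent entries uniform on $\pm1/(1+\Lambda)$, and let $\mathbf B=\frac12\mathbf 1-\frac12(\mathrm{Id}+W)\xi$. Compare the effect vectors $\tau=0$ and $\tau=\xi$. Both keep all potential outcomes in $[0,1]$. In the first case $\mathbf Y=\mathbf B+\epsilon$. In the second case $\mathbf Y$ has the same expression with each $\xi_j$ replaced by $(1-2T_j)\xi_j$. The data thus have the same law, although the second moments of the effects differ.

## 5 Conclusion

When treated units transmit their own effects, interference reveals features of the potential outcomes that no experiment on isolated units can reveal. The sums $I_b$ determine the optimal accuracy for each moment, for the law of the effect, and for the fraction harmed. The results require finitely many covariate values, a linear response and bounded influence. Networks with dominant hubs and the nonlinear response models of Ma and Tresp (2021) remain open.

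# Supplementary Materials

## A Error Bound of the Moment Estimators

Write $\omega_l=(T_l,B_l,V_l)$, and let $\mathbb E_l$ denote integration over $\omega_l$ alone. Put $\tilde I_b=\sum_{j\in J}r_j^{2b}$.

### A.1 Cost of Centering

**Lemma 1.** *For every $b\ge0$, $\tilde I_b\ge I_b-8mb\Lambda^{2b}$.*

*Proof.* The case $b=0$ is an equality. Let $P$ be the orthogonal projection onto $\mathcal M$, and let $P^\perp=\mathrm{Id}-P$. Since $\sum_j\|Pe_j\|^2\le2m$, at most $4m$ indices have $\|Pe_j\|^2>1/2$. For these we use $\|w_j\|^2-r_j^2\le\Lambda^2$.

For the other indices, $W_{jj}=0$ gives $w_j^\top P^\perp e_j=-(Pw_j)^\top Pe_j$. Hence

$$\|w_j\|^2-r_j^2=\|Pw_j\|^2+\frac{(w_j^\top P^\perp e_j)^2}{\|P^\perp e_j\|^2}\le2\|Pw_j\|^2 .$$

Moreover, $\sum_j\|Pw_j\|^2=\|PW\|_F^2\le2m\Lambda^2$. Thus $\sum_j(\|w_j\|^2-r_j^2)\le8m\Lambda^2$. Finally, $\|w_j\|^{2b}-r_j^{2b}\le b\Lambda^{2b-2}(\|w_j\|^2-r_j^2)$. ∎

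### A.2 Variance of the Estimating Equations

For $\beta\in\mathbb C^n$, model (1) gives

$$\beta^\top\mathbf Y=\sum_l\zeta_l+\beta^\top\epsilon,\qquad \zeta_l=\beta_l(B_l+T_l\tau_l)+(W^\top\beta)_lT_l\tau_l . \tag{5}$$

The $\zeta_l$ are independent and satisfy

$$|\zeta_l|\le g_l:=|\beta_l|+|(W^\top\beta)_l|,\qquad\sum_lg_l^2\le4\Lambda^2\|\beta\|^2 .$$

By Hoeffding's lemma, $Y_j$ and $Z_j$ are sub-Gaussian with variance proxy $4\Lambda^2+\sigma^2$. Also $|\mathbb EY_j|\le1+\Lambda$ and $\mathbb EZ_j=0$. Therefore $U_j=|Y_j|+|Z_j|$ satisfies

$$\mathbb Ee^{U_j}\le C,\qquad\|U_j\|_q\le C\sqrt q\quad(q\ge1). \tag{6}$$

For complex $s$ with $|s|\le1/4$, we have $|\mathbb Ee^{sB}|\ge2-e^{1/4}>0.7$. So $\phi$ is holomorphic near $\{|s|\le1/4\}\times\mathbb C$, and on that set

$$|\phi(s,t)|\le2e^{|t|}. \tag{7}$$

**Lemma 2.** *For deterministic real weights $(c_j)_{j\in J}$ and all $a,b\ge0$,*

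$$\Big\|\sum_{j\in J}c_j\psi_j^{ab}\Big\|_2\le C\,4^{a+b}\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.$$

*Proof.* Fix complex $s,t$ with $|s|,|t|\le1/4$, and fix $j\in J$. Apply (5) with $\beta=se_j+tu_j$. Then $\sum_lg_l^2\le\Lambda^2$, $\beta_j=s$ and $(W^\top\beta)_j=r_jt$. Hence $\Psi_j$ is a product of independent factors:

$$\Psi_j=\Gamma_j\,e^{\beta^\top\epsilon}\prod_{l\ne j}e^{\zeta_l},\qquad \Gamma_j=\frac{T_j}{p}e^{sV_j+r_jt\tau_j}-\frac{1-T_j}{1-p}\phi(s,r_jt)e^{sB_j}.$$

The definition of $\phi$ gives $\mathbb E\Gamma_j=0$, so $\mathbb E_j\Psi_j=0$. By (6) and (7), $\|\Psi_j\|_2\le C$.

Let $\nabla_l=\mathrm{Id}-\mathbb E_l$. For $l\ne j$, independence and $|e^{\zeta}-1|\le|\zeta|e^{|\zeta|}$ give

$$\|\nabla_l\Psi_j\|_2^2=\|\Psi_j\|_2^2\,\frac{\mathbb E|e^{\zeta_l}-\mathbb Ee^{\zeta_l}|^2}{\mathbb E|e^{\zeta_l}|^2}\le\|\Psi_j\|_2^2\;g_l^2e^{4\Lambda}.$$

Consequently $\sum_{l\ne j}\|\nabla_l\Psi_j\|_2^2\le C$.

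For distinct $j,l\in J$, we claim that

$$\mathbb E[\Psi_j\overline{\Psi_l}]=\mathbb E\big[\nabla_l\Psi_j\;\overline{\nabla_j\Psi_l}\big].$$

Indeed, $\mathbb E_j\Psi_l$ does not depend on $\omega_j$, so it is orthogonal to both $\Psi_j$ and $\mathbb E_l\Psi_j$, each of which is annihilated by $\mathbb E_j$. Similarly, $\mathbb E_l\Psi_j$ is orthogonal to $\Psi_l$. Expanding the right side proves the claim.

The Cauchy–Schwarz and arithmetic–geometric mean inequalities now give

$$\Big\|\sum_jc_j\Psi_j\Big\|_2^2\le\sum_jc_j^2\Big(\|\Psi_j\|_2^2+\sum_{l\ne j}\|\nabla_l\Psi_j\|_2^2\Big)\le C\sum_jc_j^2 .$$

Cauchy's integral formula on $|s|=|t|=1/4$ and Minkowski's inequality transfer this bound to the Taylor coefficients. ∎

### A.3 Proof of the Upper Bound in Theorem 1

If $I_{k-1}<16mk\Lambda^{2k}$, the right side of (4) exceeds $2$ for a suitable $C$, and there is nothing to prove. Otherwise Lemma 1 and $r_j\le\Lambda$ give

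$$\tilde I_b\ge\Lambda^{-2k}\tilde I_{k-1}\ge\tfrac12\Lambda^{-2k}I_{k-1}\qquad(0\le b\le k-1). \tag{8}$$

Let $\Omega$ be the event that $H_b\ge\tilde I_b/2$ for all $b\le k-1$. We have $\mathbb EH_b=\tilde I_b$ and $\operatorname{Var}H_b\le C\Lambda^{2b}\tilde I_b$. Chebyshev's inequality and (8) yield

$$\Pr(\Omega^c)\le\min\{1,C^k/I_{k-1}\}\le C^kI_{k-1}^{-1/2}. \tag{9}$$

Write $z=(a,b)$ and $|z|=a+b$, and order such pairs coordinatewise. Put $\Delta_z=\hat\phi_z-\phi_z$ and $\Sigma_z=\sum_{j\in J}r_j^b\psi_j^{ab}$. Subtracting (3) from $\Sigma_z$ gives

$$H_b\Delta_z=\Sigma_z-\sum_{0\ne z'<z}\Delta_{z'}\sum_{j\in J}r_j^{b+b'}\frac{1-T_j}{1-p}M_j^{z-z'} .$$

Define

$$E_z=\tilde I_b^{1/2}|\Delta_z|,\qquad A_z=\frac{2|\Sigma_z|}{\tilde I_b^{1/2}},\qquad Q_{zz'}=\frac2{1-p}\sum_{j\in J}\frac{r_j^{b+b'}}{(\tilde I_b\tilde I_{b'})^{1/2}}\,U_j^{|z|-|z'|}.$$

On $\Omega$ we obtain $E_z\le A_z+\sum_{0\neq z'<z}Q_{zz'}E_{z'}$. Iterating,

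$$E_z\le\sum_{z=z_0>z_1>\dots>z_h\ne0}Q_{z_0z_1}\cdots Q_{z_{h-1}z_h}A_{z_h}, \tag{10}$$

where the sum includes the chain with $h=0$. There are at most $4^k$ chains. Indeed, each chain lies on one of at most $2^k$ monotone lattice paths from $0$ to $z$, and each path has at most $k$ nonzero points.

By Lemma 2, $\|A_{z_h}\|_2\le C4^k$. By Cauchy–Schwarz, the weights $r_j^{b+b'}/(\tilde I_b\tilde I_{b'})^{1/2}$ sum to at most one. With $q=|z|-|z'|\ge1$, Minkowski's inequality and (6) therefore give

$$\|Q_{zz'}\|_{2k/q}\le(C\sqrt k)^q .$$

The values of $q$ along a chain sum to at most $k$. By Hölder's inequality, each product of $Q$'s in (10) has $L^2$ norm at most $(C\sqrt k)^k$. Applying Cauchy–Schwarz to each term of (10), and then using (8), we get

$$\mathbb E\big[|\Delta_z|\mathbf 1_\Omega\big]\le(Ck)^{k/2}I_{k-1}^{-1/2}. \tag{11}$$

Clipping cannot increase the error and bounds it by $2$. So (2), (9) and (11) imply

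$$\mathbb E|\hat\theta_k-\theta_k|\le\big(k\cdot k!\,(Ck)^{k/2}+2C^k\big)I_{k-1}^{-1/2}\le(Ck)^{2k}I_{k-1}^{-1/2}.\qquad∎$$

### A.4 Proof of Proposition 2

Run the procedure with $W^0$ in place of $W$. This leaves $\mathcal M$ and $u_j$ unchanged and divides $r_j$ by $\alpha$. The solution of (3) is therefore $\check\phi_{ab}=\alpha^b\hat\phi_{ab}$, where $\hat\phi$ is the solution for known $\alpha$.

Put $\hat\alpha=\check\phi_{01}/\check\phi_{10}$, insert $\check\phi_{ab}/\hat\alpha^b$ in (2), and clip. Output $0$ if any of these quantities is undefined. The inserted values equal $\hat\phi_{ab}\rho^b$, with $\rho=\hat\phi_{10}/\hat\phi_{01}$.

As before, we may assume $I_{k-1}\ge16mk\Lambda^{2k}$. Note that $\phi_{10}=\phi_{01}=\theta_1$. On the part of $\Omega$ where $|\Delta_{10}|,|\Delta_{01}|\le c_0/2$, we have

$$|\rho-1|\le\frac2{c_0}\big(|\Delta_{10}|+|\Delta_{01}|\big)\le2,\qquad|\hat\phi_{ab}\rho^b-\phi_{ab}|\le3^k|\Delta_{ab}|+k3^k|\phi_{ab}||\rho-1| .$$

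By (7) and Cauchy's formula, $|\phi_{ab}|\le C4^k$. By (9), (11) and Markov's inequality, the complementary event has probability at most $(Ck)^{k/2}I_{k-1}^{-1/2}$. Summing the errors as in A.3 proves (4). ∎

## B Minimax Lower Bounds

We write $(y,v)$ for a value of $(B,V)$, and $\delta$ for a point mass.

**Lemma 3.** *Let $N\ge1$. Let $\eta$ be a signed measure on $[0,1]$ with $|\eta|([0,1])\le2$ and $\int y^q\,\eta(dy)=0$ for $0\le q<N$. Suppose that, for $|t|\le1/16$,*

$$\nu^t=\nu^0+t\,\eta\otimes(\delta_1-\delta_0)$$

*is a probability law with mass at least $1/8$ at each of $(0,0)$ and $(1,1)$. Let $\mathbb P_t$ be the law of the data when $\nu_x=\nu^t$ and the other strata are fixed. Then*

$$\mathrm{TV}(\mathbb P_t,\mathbb P_{-t})\le C|t|\Big(\frac{I_N}{\sigma^{2N}N!}\Big)^{1/2}.$$

*Proof.* Let $f$ be a function of the data with values in $[0,1]$. Let $f_j(\iota,y,v)$ be its expectation when $\omega_j$ is fixed at $(\iota,y,v)$ and everything else is drawn as under $\mathbb P_t$. The expectation $\mathbb E_tf$ is a polynomial in $t$. An untreated unit does not enter (1) through $V_j$, so $f_j(0,y,v)$ does not depend on $v$. The product rule therefore gives

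$$\frac d{dt}\mathbb E_tf=p\sum_{j\in J}\sum_{v\in\{0,1\}}(2v-1)\int f_j(1,y,v)\,\eta(dy).$$

Changing $\omega_j$ from $(1,v,v)$ to $(1,y,v)$ shifts $\mathbf Y$ by $(v-y)w_j$. We absorb this shift into the Gaussian noise. Put

$$L(w)=\exp\Big(\frac{w^\top\epsilon}{\sigma^2}-\frac{\|w\|^2}{2\sigma^2}\Big),\qquad L_{jv}=\int L\big((v-y)w_j\big)\,\eta(dy).$$

Then $\int f_j(1,y,v)\,\eta(dy)=\mathbb E_t[fL_{jv}\mid\omega_j=(1,v,v)]$. It follows that $\frac d{dt}\mathbb E_tf=\mathbb E_t[f\,\Xi]$, where

$$\Xi=\sum_{j\in J}\sum_{v\in\{0,1\}}(2v-1)\frac{\mathbf 1\{\omega_j=(1,v,v)\}}{\nu^t(\{(v,v)\})}L_{jv}.$$

Let $a_{qv}=\int(v-y)^q\,\eta(dy)$. Then $|a_{qv}|\le2$, $a_{qv}=0$ for $q<N$, and $a_{N0}=a_{N1}$. Now use $\mathbb E[L(w)L(w')]=\exp(w^\top w'/\sigma^2)$ and expand the exponential. Since the $\omega_j$ and $\epsilon$ are independent,

$$\mathbb E_t\Xi^2=\sum_{j\in J}\sum_v\frac p{\nu^t(\{(v,v)\})}\sum_{q\ge N}\frac{a_{qv}^2\|w_j\|^{2q}}{\sigma^{2q}q!}+p^2\sum_{\substack{j,l\in J\\ j\ne l}}\ \sum_{q>N}\frac{(a_{q1}-a_{q0})^2(w_j^\top w_l)^q}{\sigma^{2q}q!}.$$

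Since $|w_j^\top w_l|\le\Lambda^2$ and $(N+i)!\ge N!\,i!$, this implies

$$\mathbb E_t\Xi^2\le\frac C{\sigma^{2N}N!}\Big(I_N+\sum_{j,l\in J}|w_j^\top w_l|^{N+1}\Big).$$

If $\|w_l\|\le\|w_j\|$, then $|w_j^\top w_l|^{N-1}\le\|w_j\|^{2N-2}$. By symmetry in $j$ and $l$,

$$\sum_{j,l\in J}|w_j^\top w_l|^{N+1}\le2\sum_{j\in J}\|w_j\|^{2N-2}\|W^\top w_j\|^2\le2\Lambda^2I_N .$$

Thus $|\frac d{dt}\mathbb E_tf|\le C\big(I_N/(\sigma^{2N}N!)\big)^{1/2}$. Integrate from $-t$ to $t$ and take the supremum over $f$. ∎

We use Lemma 3 together with the two-point bound. If the target values under $\mathbb P_t$ and $\mathbb P_{-t}$ are at distance $\Delta$, every estimator has risk at least $\Delta(1-\mathrm{TV}(\mathbb P_t,\mathbb P_{-t}))/2$ under one of the two laws.

**The Chebyshev perturbation.** Let $\varrho$ and $\eta_N$ be the images of $d\vartheta/\pi$ and $\cos(N\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$ under $y=(1+\cos\vartheta)/2$. Then $|\eta_N|\le\varrho$, the moments of $\eta_N$ of order below $N$ vanish, and $\int y^N\eta_N(dy)=4^{-N}$. Lemma 3 applies with $\eta=\eta_N$ and

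$$\nu^0=\tfrac14\delta_{(0,0)}+\tfrac14\delta_{(1,1)}+\tfrac14\,\varrho\otimes(\delta_0+\delta_1). \tag{12}$$

**Proof of the lower bound in Theorem 1.** Take $N=k-1$. The polynomial $(1-y)^k-(-y)^k$ has leading term $k(-y)^N$. The values of $\theta_k$ under $\nu^t$ and $\nu^{-t}$ therefore differ by $2|t|k4^{-N}$. Choose $t=c_k\min\{1,I_{k-1}^{-1/2}\}$, with $c_k\le1/16$ small enough that $\mathrm{TV}(\mathbb P_t,\mathbb P_{-t})\le1/2$. The two-point bound finishes the proof. ∎

## C Error Bound for the Law of the Effect

The integer $K$ is finite because $I_k\le n\Lambda^{2k}$.

**Proof of the upper bound in Theorem 2.** We use the moment comparison inequality of Kong and Valiant (2017). If $F,F'$ are laws on $[-1,1]$ and $\theta,\theta'\in\mathbb R^k$ are their vectors of first $k$ moments, then

$$\mathsf d_1(F,F')\le C/k+C3^k\|\theta-\theta'\| \tag{13}$$

for an absolute constant $C$.

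If $K<8$, the claim is trivial. Otherwise let $k=\lfloor K/8\rfloor$. Project $(\hat\theta_1,\dots,\hat\theta_k)$ onto the compact convex set of moment vectors of laws on $[-1,1]$. Let $\hat F$ be a measurably chosen law with the projected moments. Projection does not increase the distance to the true moment vector.

The minimality of $K$ gives, for $1\le q\le k$,

$$I_{q-1}\ge\Lambda^{-2K}I_{K-1}>\Lambda^{-2K}(K-1)! .$$

By (4), (13) and Stirling's formula,

$$\mathbb E\,\mathsf d_1(\hat F,F)\le\frac Ck+C3^kk\,(Ck)^{2k}\frac{\Lambda^K}{\sqrt{(K-1)!}}\le\frac CK+C^KK^{-K/4}\le\frac CK .\qquad∎$$

**Proof of the lower bound in Theorem 2.** Let $N=\lceil2e\max\{1,\Lambda/\sigma\}^4\rceil K$. Then $I_N\le\Lambda^{2N}K!$, while

$$N!\ge K!\,(N-K)!\ge K!\,(N/2e)^{N/2}\ge K!\,(\Lambda/\sigma)^{2N}.$$

Hence $I_N\le\sigma^{2N}N!$. For the family based on (12), Lemma 3 gives $\mathrm{TV}(\mathbb P_t,\mathbb P_{-t})\le1/2$ at some constant $t=c>0$.

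Let $F^t$ be the law of the effect under $\nu^t$. The difference $F^t-F^{-t}$ is $2t$ times the difference of the images of $\eta_N$ under $y\mapsto1-y$ and $y\mapsto-y$. These images have total mass zero, have no atoms, and lie on $[0,1]$ and $[-1,0]$ respectively. The distance $\mathsf d_1$ equals the $L^1$ distance between distribution functions, so

$$\mathsf d_1(F^t,F^{-t})=4t\int_0^1|\eta_N([y,1])|\,dy=\frac{2t}{\pi N}\int_0^\pi|\sin N\vartheta|\sin\vartheta\,d\vartheta\ge\frac{2t}{\pi N}.$$

The last step uses $\int_0^\pi\sin^2(N\vartheta)\sin\vartheta\,d\vartheta=1+1/(4N^2-1)$. Since $N\le CK$, the two-point bound gives the result. ∎

**Proof of Corollary 1.** Here $\Lambda=1$ and $I_b=nD^{-b}$. Theorems 1 and 3 give the first two rows.

For the third row, $K$ is the least $k\ge1$ with $k!D^k\ge n$. Put $\ell=\log n$ and $\kappa=\ell/\log(D\ell)$, so that $\kappa\le\ell$.

- If $1\le k<\kappa$, then $\log(k!D^k)\le k\log(D\ell)<\ell$.
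- If $k\ge3\kappa$, then $kD/e\ge D\ell/\log(D\ell)\ge\sqrt{D\ell}$. Hence $\log(k!D^k)\ge k\log(kD/e)\ge\ell$.

Thus $\max\{1,\kappa\}\le K\le3\kappa+1$, and Theorem 2 applies. ∎

## D Policy Regret Bound

**Proof of the upper bounds in Theorem 3.** We have $I_1(x)\le\Lambda^2n_x=\Lambda^2I_0(x)$. Applying (4) with $k=1,2$ therefore gives

$$\mathbb E|\hat\mu_x-\mu_x|+\mathbb E|\hat h_x-h_x|\le C\min\{1,I_1(x)^{-1/2}\}.$$

This proves the upper bound in part 1. Let $\hat S_\lambda$ be the plug-in utility. The bound on the column sums of $W$ gives

$$\sup_{\pi\in\Pi}|\hat S_\lambda(\pi)-S_\lambda(\pi)|\le\sum_x\frac{n_x}n\Big((1+\Lambda)|\hat\mu_x-\mu_x|+\lambda|\hat h_x-h_x|\Big).$$

The regret of $\hat\pi$ is at most twice this supremum, which proves part 2. ∎

**Proof of the lower bounds in Theorem 3.** For $\mu\in[0,1/8]$, define $\nu^t$ by the masses

$$\nu^t(1,0)=\tfrac14-t,\qquad\nu^t(0,1)=\tfrac14+\mu-t,\qquad\nu^t(0,0)=\nu^t(1,1)=\tfrac14-\tfrac\mu2+t .$$

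This family satisfies the conditions of Lemma 3 with $N=1$ and $\eta=\delta_1-\delta_0$. Its mean effect is $\mu$, and its fraction harmed is $1/4-t$. Choose $t=c\min\{1,I_1^{-1/2}\}$ so that $\mathrm{TV}(\mathbb P_t,\mathbb P_{-t})\le1/2$. The two-point bound proves the lower bound in part 1.

For part 3, let $\bar w=n^{-1}\sum_{i,j}W_{ij}\ge0$, and take $\mu=\lambda/(8+4\bar w)\le1/8$. Under $\nu^{\pm t}$, the utility of treating everyone minus the utility of treating no one is

$$\mu(2+\bar w)-\lambda\big(\tfrac14\mp t\big)=\pm\lambda t .$$

The optimal decisions under the two laws are opposite, and a wrong decision costs $\lambda t$. The two error probabilities of any rule sum to at least $1-\mathrm{TV}(\mathbb P_t,\mathbb P_{-t})\ge1/2$. Its expected regret is therefore at least $\lambda t/4$ under one of the two laws. ∎
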